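# Large Closed-loop α-Potential Stochastic Differential Games Can Have a Non-vanishing Nash Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhang estimated the parameter $\alpha$ of closed-loop $\alpha$-potential stochastic differential games with mean-field type interactions. Their bound does not vanish as the number $N$ of players grows, and they asked for lower bounds. We show that under their hypotheses approximate equilibria themselves can be missing. For every sufficiently small $R$ and every $N\ge R^{-10}$, we construct a nonconvex linear-quadratic game whose open-loop version is an exact potential game, but which has no pure $R^7$-Nash equilibrium in the class of all their feedback policies with constants at most $R$. In a second game, with $N\ge200$ identical players and a two-parameter policy class, a tenth of the players can gain a fixed amount at every profile. Both games use a common cost that is not of mean-field type, as the hypotheses allow. With a matching upper bound, this determines the worst-case order of both $\alpha$ and the best attainable equilibrium error. Finally, when each player chooses a constant offset to a given feedback, the minimal $\alpha$ equals the supremum of that error over common costs.

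## 1 Introduction

**Potential games.** Monderer and Shapley (1996, [11]) studied games in which one function records how each player's cost changes when she alone deviates. A minimizer of this function is a pure Nash equilibrium (NE), and no convexity is needed. The basic example is a cost shared by all players plus a private cost of one's own strategy.

**α-potential games.** Allowing an error $\alpha$ leads to the near-potential games of Candogan et al. (2013, [2]) and to the $\alpha$-potential games that Guo et al. (2024, [4]) developed for stochastic differential games (SDGs). A minimizer of an $\alpha$-potential function is an $\alpha$-NE. Define the *Nash gap* as the infimum of the $\varepsilon$ for which a pure $\varepsilon$-NE exists. For bounded costs, it is at most the minimal parameter $\alpha^*$.

**α-NE and estimation of α.** For open-loop controls, [4] bounds $\alpha$ by the asymmetry of second derivatives, and Guo et al. (2026, [5]) relate its vanishing to potential mean field games. Hu et al. (2026, [7]) treat decentralized feedback with independent states. Li and Zhang (2026, [9]) allow coupled dynamics and policies whose sensitivity to each other player's state is $O(1/N)$. Their $N$-uniform hypotheses on the costs concern only differences between players, so a common cost of any strength is admitted. Their bound does not tend to zero, and their concluding section leaves lower bounds open.

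**Open and closed-loop control in SDGs.** For two players, the information structure is known to matter. Sun and Yong (2014, [12]) give a zero-sum game with an open-loop saddle point and no closed-loop one. Hosseinirad et al. (2023, [6]) give linear-quadratic games that are potential in open loop but not under full-state feedback.

With many weakly interacting players, however, approximate equilibria often exist without any potential. Azrieli and Shmaya (2013, [1]) find a pure $\varepsilon$-NE whenever each player has at most $m$ strategies and affects each opponent's payoff by at most $\varepsilon/\sqrt{8N\log(2mN)}$. Liu et al. (2020, [10]) treat nonconvex aggregative games. The counterexamples in [1] are versions of matching pennies between two crowds. They use either influences of order $N^{-1/2}$ or exponentially many strategies.

**Motivations and Contributions.** A lower bound on $\alpha^*$ limits one method, and the game may still have an exact equilibrium (Remark 4.1). We bound the Nash gap from below, which limits every method. To our knowledge, no such bound was known in the setting of [9].

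- Theorem 4.1 gives a nonconvex linear-quadratic game, exactly potential in open loop, whose closed-loop Nash gap stays positive as $N\to\infty$. The players may use every policy of [9] whose constants are at most a small number $R$.
- Theorem 4.2 gives a game with $N\ge200$ identical players, decoupled dynamics and a two-parameter policy class. At every profile, $N/10$ players can each gain a fixed amount.
- Theorem 4.3 shows that the worst-case Nash gap and the worst-case $\alpha^*$ both have order $L\lambda+\tilde LN^{1-2\beta}$, for $N\ge200$, unit horizon and unit coefficient bounds. Here $\lambda$ is the strength of the mean-field coupling, and $L,\tilde L,\beta$ are the cost parameters of [9].
- Theorem 4.4 is an exact converse of the $\alpha$-potential principle when each player chooses a constant offset: $\alpha^*$ is the supremum of the Nash gap over common costs.

Theorem 4.1 also shows that the limiting formula for $\alpha$ in [9] needs a correction (Remark 4.2).

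**An introductory illustrative example.** Consider a leader and two groups, called senders and receivers. Each chooses roughly a sign. The common cost asks the receivers to match the leader and asks the senders, twice as strongly, to oppose her. In open loop they can all comply.

Now let the senders' average state enter the receivers' drift, and let the receivers react to their own states. Each sender then moves each receiver's control by $O(1/N)$. These effects add up to an incentive of order one, and it makes the senders match the leader. The leader then prefers the opposite sign, so no profile is stable.

Section 2 gives the setting. Section 3 defines the linear-quadratic game and represents its cost variations. Section 4 states the main results, and Section 5 proves Theorem 4.1. Section 6 discusses limitations, and the Appendix contains the remaining proofs.

## 2 Preliminaries

**Notation.** Let $I_N=\{1,\dots,N\}$, and let $W^1,\dots,W^N$ be independent Brownian motions on a filtered probability space. We write $\bar y=\frac1N\sum_hy_h$ for $y\in\mathbb R^N$. The $L^2(\Omega)$ norm is $\|\cdot\|_2$, and $\|Y\|=\sup_{t\le T}\|Y_t\|_2$ for a process $Y$.

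Let $\Pi(K,\ell)$ be the set of measurable functions $\varphi_t(x,y)$ on $[0,T]\times\mathbb R\times\mathbb R^N$ that are $C^2$ in $(x,y)$ and satisfy
$$|\varphi_t(0,0)|,\ |\partial_x\varphi|,\ |\partial^2_{xx}\varphi|\le K,\qquad |\partial_{y_h}\varphi|,\ |\partial^2_{xy_h}\varphi|,\ |\partial^2_{y_hy_h}\varphi|\le\frac\ell N,\qquad|\partial^2_{y_hy_l}\varphi|\le\frac{\ell}{N^2}\quad(h\ne l).$$
These are the policies of [9] with $L^\varphi\le K$ and $L_y^\varphi\le\ell$. A profile $\phi\in\prod_i\mathcal A_i$ determines states and costs by
$$dX_{t,i}=\big[b_{t,i}(X_{t,i},\mathbf X_t)+u_{t,i}\big]dt+\big[\sigma_{t,i}(X_{t,i},\mathbf X_t)+u_{t,i}\big]dW^i_t,\qquad u_{t,i}=\phi_{t,i}(X_{t,i},\mathbf X_t),\tag{1}$$
$$X_{0,i}=\xi_i,\qquad V_i(\phi)=\mathbb E\Big[\int_0^Tf_i(t,\mathbf X_t,\mathbf u_t)\,dt+g_i(\mathbf X_T)\Big].$$
We call this game $\mathcal G$ and use the following assumptions.

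**(A1) [Dynamics and policies]** For some $0\le\lambda\le M$, we have $b_i,\sigma_i\in\Pi(M,\lambda)$, and $\mathcal A_i$ is a nonempty convex subset of $\Pi(M,\lambda)$. The variable $\xi_i$ is $\mathcal F_0$-measurable with $\mathbb E\xi_i^4\le M$.

**(A2) [Costs]** The functions $f_i,g_i$ are measurable and $C^2$ in $(x,u)$, with bounded second derivatives. The value and gradient of $f_i$ at the origin are bounded in $t$.

**(A3) [Cost differences]** Put $w_h=(x_h,u_h)$. For some $0\le\tilde L\le L$ and $\beta\ge0$, each difference $F=f_i-f_j$ or $F=g_i-g_j$ satisfies, entry by entry,
$$|\partial_{w_h}F(t,0)|\le L,\qquad|\partial^2_{w_hw_h}F|\le L,\qquad|\partial^2_{w_hw_l}F|\le\tilde LN^{-2\beta}\quad(h\ne l).$$

Up to the naming of constants, Theorem 4.2 of [9] assumes these conditions with $\beta>1/2$. It also requires the first two bounds in (A3) to improve to $\tilde LN^{-\beta}$ when $h\notin\{i,j\}$, and for all $h$ when $F=g_i-g_j$. In our two examples those derivatives are zero.

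**Definition 2.1.** A profile $\phi$ is an *$\varepsilon$-NE* if $V_i(\phi)\le V_i(\chi,\phi_{-i})+\varepsilon$ for all $i$ and all $\chi\in\mathcal A_i$. We denote by $\operatorname{gap}(\mathcal G)$ the infimum of the $\varepsilon$ for which one exists. A function $\Phi$ is an *$\alpha$-potential* if, for every $i$, a deviation of player $i$ changes $V_i-\Phi$ by at most $\alpha$ in absolute value. We denote by $\alpha^*(\mathcal G)$ the infimum of such $\alpha$.

Under (A1)–(A2), each $V_i$ is bounded. Any two profiles are joined by $N$ deviations, so an $\alpha$-potential is bounded too. Taking near-minimizers, as in [4], gives
$$\operatorname{gap}(\mathcal G)\le\alpha^*(\mathcal G).\tag{2}$$
Adding the same function to all the $V_i$ does not change $\alpha^*$.

**Remark 2.1.** Suppose that $f_i=f_0+c_i(u_i)$ and $g_i=g_0$, a special case of the costs in Example 4.1 of [9]. In the open-loop game, the strategies are the adapted processes $u_i$ themselves. That game has the exact potential
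$$\mathbb E\Big[\int_0^T\Big(f_0+\sum_ic_i(u_{t,i})\Big)dt+g_0(\mathbf X_T)\Big].$$
On $L^2$-bounded sets of controls, it therefore has an $\varepsilon$-NE for every $\varepsilon>0$.

**Two standard estimates.** Let $dY_t=P_t\,dt+P'_t\,dW^i_t$, with $Y_0=0$ and $\|Y\|<\infty$. The Itô isometry and Gronwall's lemma give
$$\|P_t\|_2+\|P'_t\|_2\le K\|Y_t\|_2+\rho_t\ \text{ for all }t\quad\Longrightarrow\quad\|Y_t\|_2^2\le C(K,T)\int_0^t\rho_\tau^2\,d\tau.\tag{3}$$

Next let $F,G$ be square-integrable functions of $(W^1,\dots,W^N)$. A superscript $(h)$ means that $W^h$ is replaced by an independent copy. We use a covariance form of the Efron–Stein inequality [3]:
$$|\operatorname{Cov}(F,G)|\le\sum_h\|F-F^{(h)}\|_2\,\|G-G^{(h)}\|_2.\tag{4}$$
Indeed, the martingale differences of $F$ are $\mathbb E[F-F^{(h)}\mid W^1,\dots,W^h]$, and likewise for $G$. Orthogonality and the Cauchy–Schwarz inequality give (4).

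## 3 Representation of $\Delta V_i$ in a linear-quadratic game

Fix
$$T=1,\qquad0<R\le\tfrac12,\qquad0\le r\le R,\qquad N\ge R^{-10},\qquad n=\lfloor R^4N\rfloor,\qquad\delta=\frac{R^4}{1000}.$$
Player 1 is the *leader*. Choose disjoint sets $A,B\subset I_N\setminus\{1\}$ of size $n$, the *senders* and the *receivers*. The game $\mathcal G_{R,r}$ has $\mathcal A_i=\Pi(R,r)$, $\xi_i=0$, $\sigma_i=0$, and
$$b_i(x,y)=\mathbf 1_{\{i\in B\}}\frac{R^3}n\sum_{j\in A}y_j,\qquad f_i=f_0+\tfrac12\mathbf 1_{\{i\in B\}}u_i^2,\qquad g_i=g_0,$$
$$f_0=-x_1u_1-\sum_{i\in B}\Big(\tfrac12u_i^2+R^2x_iu_i\Big),\qquad g_0=\delta x_1\Big(2\sum_{j\in A}x_j-\sum_{i\in B}x_i\Big).$$
Assumptions (A1)–(A3) hold with $M=\lambda=2/R$, $L=1$, $\tilde L=0$ and any $\beta$. Every second partial derivative of $f_0$ and $g_0$ is at most $1$ in absolute value. None of these bounds depends on $N$.

**Normalization.** Divide states and controls by $R$ and costs by $R^2$. The formulas above are unchanged, and a policy $\varphi$ becomes $\chi_t(x,y)=\varphi_t(Rx,Ry)/R$. It satisfies
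$$|\chi_t(0,0)|\le1,\quad|\partial_x\chi|\le R,\quad|\partial^2_{xx}\chi|\le R^2,\quad|\partial_{y_h}\chi|\le\frac RN,\quad|\partial^2_{xy_h}\chi|\le\frac{R^2}N.\tag{5}$$
We use these units in this section, in Section 5, and in the proofs of Lemmas 3.1 and 3.2. There, $C$ and the constants in $O(\cdot)$ are absolute. Note that
$$N^{-1/2}\le R^5,\qquad R/N\le R^5/n.$$
With $S=2\sum_{j\in A}X_{T,j}-\sum_{i\in B}X_{T,i}$, the cost of player $j$ is
$$V_j=\delta\,\mathbb E[X_{T,1}S]-\mathbb E\int_0^T\Big(X_{t,1}u_{t,1}+R^2\sum_{i\in B}X_{t,i}u_{t,i}+\frac12\sum_{i\in B\setminus\{j\}}u_{t,i}^2\Big)dt.\tag{6}$$

A prime marks a quantity after a change, and $\Delta Y=Y'-Y$. The next two lemmas are proved in the Appendix.

**Lemma 3.1.** *Under every profile, $\|X_i\|+\|u_i\|\le C$. Suppose that player $j$ changes her policy, or that $W^j$ is replaced by an independent copy. Then $\sum_h\|\Delta X_h\|\le C$, and for $i\ne j$:*

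*(a) if $j\in A$ and $i\in B$, then $\|\Delta X_i\|\le CR^3/n$ and $\|\Delta u_i\|\le CR^4/n$;*

*(b) in all other cases, $\|\Delta X_i\|+\|\Delta u_i\|\le CR/N$.*

Now fix a profile $\phi$ with state $\mathbf X$. For an admissible policy $\chi$, define
$$\hat\chi_t(x)=\mathbb E\,\chi_t(x,\mathbf X_t),\qquad\theta_t=\hat\chi_t(0),\qquad k_t=\partial_x\hat\chi_t(0),\qquad\Theta_t=\int_0^t\theta_\tau\,d\tau.$$
We call $\theta$ the *offset* and $k$ the *gain* of $\chi$. By (5), $\theta_t=\chi_t(0,0)+O(R)$ and $|k_t|\le R$.

For a player $j$, let $dZ_t=\hat\chi_t(Z_t)(dt+dW^j_t)$ with $Z_0=0$. The quantities
$$m(\chi)=\mathbb EZ_T,\qquad J(\chi)=\mathbb E\int_0^TZ_t\,\hat\chi_t(Z_t)\,dt$$
do not depend on $j$. The *reflected* policy $\chi^\dagger_t(x,y)=-\chi_t(-x,y)$ is admissible and replaces $Z$ by $-Z$. Hence
$$m(\chi^\dagger)=-m(\chi),\qquad J(\chi^\dagger)=J(\chi).\tag{7}$$

**Lemma 3.2.** *(a) If player $j$ uses $\chi$ against $\phi_{-j}$, then $\|X'_j-Z\|+\|u'_j-\hat\chi(Z)\|$ is at most $CR^3$ for $j\in B$, and at most $CR^5$ for $j\notin B$.*

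*(b) We have $m(\chi)=\Theta_T+O(R)$ and*
$$J(\chi)=\frac12\Theta_T^2+\int_0^Tk_t\Big(\Theta_T\Theta_t+\int_0^t\theta_\tau^2\,d\tau\Big)dt+O(R^2).\tag{8}$$

Put $a=\mathbb EX_{T,1}$ and $\bar S=\mathbb ES$.

**Proposition 3.1.** *If player $j$ switches from $\phi_j$ to $\chi$, then*
$$\Delta V_1=J(\phi_1)-J(\chi)+\delta\bar S\,\Delta a+O(R^4)\qquad(j=1),\tag{9}$$
$$\Delta V_j=R^2\big(J(\phi_j)-J(\chi)\big)-\delta a\big(m(\chi)-m(\phi_j)\big)+O(R^5)\qquad(j\in B),\tag{10}$$
$$\Delta V_j=2\delta a\big(m(\chi)-m(\phi_j)\big)-\frac12\sum_{i\in B}\Delta\,\mathbb E\int_0^Tu_{t,i}^2\,dt+O(R^5)\qquad(j\in A).\tag{11}$$

**Proof.** First consider the running terms in (6) that belong to players $i\ne j$. By Lemma 3.1, those covered by case (b) change in total by $O(nR/N)=O(R^5)$. If $j\in A$, the terms $R^2X_{t,i}u_{t,i}$ also change in total by $O(R^5)$, and we keep the terms $u_{t,i}^2$.

Lemma 3.2(a), applied to $\phi_j$ and to $\chi$, handles the deviator's own running term. It gives the $J$-terms in (9) and (10), with error $O(R^5)$.

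It remains to treat the terminal cost. By (4) and Lemma 3.1, under every profile,
$$|\operatorname{Cov}(X_{T,1},S)|\le C(1+N\cdot R/N)\le C.$$
Also $|\Delta\bar S|\le C$. Thus $\Delta\mathbb E[X_{T,1}S]=\bar S\Delta a+O(1)$, which proves (9).

For $j\in A\cup B$, write $\Delta(X_{T,1}S)=S'\Delta X_{T,1}+X_{T,1}\Delta S$. The first term has expectation $O(nR/N)$. In the second, the players other than $j$ contribute $O(R^3)$. By Lemma 3.2(a), $X_{T,1}$ is within $CR^3$ in $L^2$ of a function of $W^1$, and $\Delta X_{T,j}$ is within $CR^3$ of a function of $W^j$. Independence gives
$$\mathbb E[X_{T,1}\Delta X_{T,j}]=a\big(m(\chi)-m(\phi_j)\big)+O(R^3).$$
This proves (10) and (11). □

## 4 Main results

The statements in this section are in the original units.

**Theorem 4.1.** *There is an absolute constant $R_0\in(0,\frac12]$ such that, for all $0<R\le R_0$, $0\le r\le R$ and $N\ge R^{-10}$, the game $\mathcal G_{R,r}$ has no $R^7$-NE. In particular,*
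$$\alpha^*(\mathcal G_{R,r})\ge\operatorname{gap}(\mathcal G_{R,r})\ge R^7.$$
*The open-loop game with the same dynamics and costs is an exact potential game.*

The proof uses only the deviations $\pm R$, $-\varphi_t(-x,y)$ and $\varphi_t(0,y)+Rx$ from a current policy $\varphi$. So the conclusion also holds if we keep only the affine policies in $\Pi(R,r)$, or the time-independent ones, or the functions of $(t,x,\bar y)$.

**Remark 4.1.** Deleting $f_0$ and $g_0$ from $\mathcal G_{R,r}$ leaves $\alpha^*\ge R^7$, but makes $\phi=0$ an exact equilibrium. A lower bound on the gap is therefore strictly stronger than one on $\alpha^*$.

**Remark 4.2.** The limiting bound displayed after Theorem 4.2 of [9] is a constant $C$ times a quantity which, for $\mathcal G_{R,r}$ with $R$ fixed, is $O(\sqrt r)$. By the convention of [9], $C$ depends only on upper bounds for the data. The bound would thus tend to zero with $r$, contrary to Theorem 4.1.

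The discrepancy appears to arise because Theorem 4.1 of [9] estimates one pair $(i,j)$, whereas the criterion for $\alpha$ in [4] sums over $j$. Theorem 4.3 below confirms the qualitative conclusion of [9] that $\alpha$ is bounded uniformly in $N$.

### 4.1 Identical players and the sharp order

Let $T=1$, $\xi_i=0$, $b_i=0$, and let all $\sigma_i$ equal one constant in $[-1,1]$. Fix $r\in[0,1]$ and $L,\mu\ge0$, and put $H_t=\mathbf 1_{\{t\ge1/2\}}$. We take
$$\mathcal A_i=\big\{\theta(1-H_t)+(\vartheta+r\bar y)H_t:\ \theta,\vartheta\in[-1,1]\big\},\qquad f_i=f_0+\frac L2u_i^2+\mu H_t\bar xu_i,\qquad g_i=0.\tag{12}$$
For $\mu=0$, the open-loop game is exactly potential by Remark 2.1.

**Theorem 4.2.** *For $N\ge200$ there is a permutation-invariant $f_0$ satisfying (A2) such that, at every profile of the game (12), at least $N/10$ players can each lower their cost by at least*
$$\frac{Lr+\mu}{1600}.$$
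*The second partial derivatives of $f_0$, and the effect of any one deviation on any player's cost, are bounded by $C(L+\mu)$ with $C$ absolute.*

**Theorem 4.3.** *Under (A1)–(A3),*
$$\alpha^*(\mathcal G)\le C(T,M)\big(L\lambda+\tilde LN^{1-2\beta}\big).\tag{13}$$
*If $T=M=1$ and $N\ge200$, the suprema over all games satisfying (A1)–(A3) with given $\lambda,L,\tilde L,\beta$ obey*
$$\frac{L\lambda+\tilde LN^{1-2\beta}}{1600}\le\sup_{\mathcal G}\operatorname{gap}(\mathcal G)\le\sup_{\mathcal G}\alpha^*(\mathcal G)\le C\big(L\lambda+\tilde LN^{1-2\beta}\big).\tag{14}$$

The term $\tilde LN^{1-2\beta}$ is the order given by open-loop estimates such as [5, Theorem 2.1]. The term $L\lambda$ is the cost of feedback. By (14), neither can be reduced by more than a constant factor in a theorem asserting the existence of pure approximate equilibria on this class.

### 4.2 A converse of the α-potential principle

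Write $\mathcal G+f_0$ for the game in which $f_0$ is added to every running cost.

**Theorem 4.4.** *Assume (A1)–(A2), and let $\mathcal A_i=\{\pi_i+\theta:\theta\in[-1,1]\}$ for given policies $\pi_i$. Then*
$$\sup_{f_0}\operatorname{gap}(\mathcal G+f_0)=\alpha^*(\mathcal G),$$
*where $f_0$ ranges over all functions satisfying (A2), with no prescribed bound on their derivatives.*

For these policy classes, $\alpha^*$ is thus exactly the best equilibrium guarantee that depends on the costs only through their differences.

## 5 Proof of Theorem 4.1

The open-loop assertion follows from Remark 2.1. For the rest, we use normalized units and suppose that $\phi$ is an $R^5$-NE. Every deviation then satisfies $\Delta V_j\ge-R^5$. We derive a contradiction for small $R$.

**Step 1: the leader chooses a sign.** The constant policies $\pm1$ give $a'=\pm1$ and $J=\frac12$. If $|a|\le1$, one of them makes $\bar S\Delta a\le0$, and (9) yields $J(\phi_1)\ge\frac12-CR^4$.

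By Lemma 3.2, $J(\phi_1)=\frac12a^2+O(R)$ and $|a|\le1+CR$. So, whether or not $|a|\le1$, there is a sign $s\in\{-1,1\}$ with
$$a=s+O(R).\tag{15}$$

Now take $\chi=\phi_1^\dagger$. By (7) and Lemma 3.2(a), $J$ is unchanged and $\Delta a=-2s+O(R)$. Then (9) gives $\delta\bar S\Delta a\ge-CR^4$, and hence
$$s\bar S\le C.\tag{16}$$

**Step 2: the receivers follow the leader and use almost the full gain.** Fix $i\in B$, and let $\theta,k,\Theta$ be those of $\phi_i$. By (10),
$$J(\chi)-J(\phi_i)\le CR^2\quad\text{for every admissible }\chi.\tag{17}$$
Taking $\chi=1$ and using (8), we get $|\Theta_T|\ge1-CR$.

Taking $\chi=\phi_i^\dagger$ in (10) gives $2\delta a\,m(\phi_i)\ge-CR^5$, so $s\Theta_T\ge-CR$. For small $R$, these two bounds force $s\Theta_T\ge1-CR$. Since $s\theta_t\le1+CR$, it follows that
$$\int_0^1|\theta_t-s|\,dt\le CR.\tag{18}$$

The bracket in (8) therefore equals $2t+O(R)$. The policy $\chi_t(x,y)=\phi_{t,i}(0,y)+Rx$ is admissible, has the same offset $\theta$, and has gain $R$. For this policy, (8) and (17) give
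$$\int_0^1t\,(R-k_t)\,dt\le CR^2.\tag{19}$$

**Step 3: the senders also follow the leader.** Fix $j\in A$ and put
$$q_t=1-s\phi_{t,j}(0,0)\in[0,2],\qquad p=\int_0^1q_t\,dt,\qquad Q_t=\int_0^t(t-\tau)q_\tau\,d\tau\in[0,t].$$
Let $j$ switch to the constant policy $s$. By (5), $\mathbb Eu_{t,j}=s(1-q_t)+O(R)$, so
$$\mathbb E\Delta X_{t,j}=s\int_0^tq_\tau\,d\tau+O(R).$$

Consider a receiver $i$, with offset $\theta$ and gain $k$. Taking expectations in her state equation and using Lemma 3.1, we find
$$\mathbb E\Delta X_{t,i}=\int_0^t\Big(\mathbb E\Delta u_{\tau,i}+\frac{R^3}n\sum_{h\in A}\mathbb E\Delta X_{\tau,h}\Big)d\tau=\frac{R^3}n\,sQ_t+O\Big(\frac{R^4}n\Big).\tag{20}$$
By (5) and the mean value theorem,
$$|\Delta u_{t,i}-k_t\Delta X_{t,i}|\le\frac RN\sum_h|\Delta X_{t,h}|+R^2\Big(C+|X_{t,i}|+|X'_{t,i}|+\frac1N\sum_h|X_{t,h}|\Big)|\Delta X_{t,i}|.$$
By Lemma 3.1, the right side has expectation $O(R^5/n)$. Moreover, $\|u_i-\theta\|\le CR$ and $\|\Delta u_i\|\le CR^4/n$. Together with (20), these estimates give
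$$\mathbb E[u_{t,i}\Delta u_{t,i}]=\theta_t\,\mathbb E\Delta u_{t,i}+O\Big(\frac{R^5}n\Big)=\frac{R^3}n\,s\theta_tk_tQ_t+O\Big(\frac{R^5}n\Big).$$

We have $|s\theta_tk_t-R|\le R|\theta_t-s|+(R-k_t)$. Hence (18), (19) and $0\le Q_t\le t$ imply
$$\int_0^1s\theta_tk_tQ_t\,dt=R\int_0^1Q_t\,dt+O(R^2).$$
Summing over the $n$ receivers and using $\frac12\Delta(u^2)\ge u\Delta u$, we obtain
$$\frac12\sum_{i\in B}\Delta\,\mathbb E\int_0^1u_{t,i}^2\,dt\ge R^4\int_0^1Q_t\,dt-CR^5.\tag{21}$$

Since $0\le q\le2$ and $(1-t)^2$ is decreasing,
$$\int_0^1Q_t\,dt=\int_0^1\frac{(1-t)^2}2\,q_t\,dt\ge\int_{1-p/2}^1(1-t)^2dt=\frac{p^3}{24}.$$
By (15) and Lemma 3.2(b), $a\,(m(s)-m(\phi_j))=p+O(R)$. Inserting these facts and (21) into (11) gives
$$-R^5\le\Delta V_j\le R^4\Big(\frac p{500}-\frac{p^3}{24}\Big)+CR^5.$$
If $p\ge\frac14$, the bracket is at most $-\frac14\big(\frac1{384}-\frac1{500}\big)<0$, which is impossible for small $R$. Thus $p<\frac14$, and
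$$s\,\mathbb EX_{T,j}=1-p+O(R)\ge\tfrac34-CR.$$

**Step 4: conclusion.** By Lemma 3.2, every receiver has $|\mathbb EX_{T,i}|\le1+CR$. For small $R$, Step 3 therefore gives
$$s\bar S\ge n\Big(2\cdot\frac34-1-CR\Big)\ge\frac n4\ge\frac{R^{-6}}8.$$
This contradicts (16) when $R$ is small. Multiplying costs by $R^2$ returns to the original units. □

## 6 Concluding remarks

Under the hypotheses of [9], feedback can leave a large game a fixed distance from having any equilibrium, even when the open-loop game is exactly potential. The $\alpha$-potential method gives the right worst-case order for this distance.

The results concern pure policies with bounded constants, as in [9]. They do not exclude equilibria in mixed or unrestricted policies. The examples use nonconvex costs and a common cost that couples players more strongly than a mean-field term does.

The two examples also have different restrictions. Theorem 4.1 allows a whole ball of policies, but the ball is small and the leader's effect on the costs has order $N$. Theorem 4.2 has no such player, but its feedback gain is prescribed. We do not know whether the gap can persist on a whole ball when every player's effect on the costs is bounded uniformly in $N$.

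## 7 Appendix

### 7.1 Proofs of the technical lemmas

**Proof of Lemma 3.1.** By (5), the drift and diffusion of every state have $L^2$ norm at most $1+C\max_h\|X_{t,h}\|_2$. Gronwall's lemma gives the moment bounds. In particular, $\|\Delta X_j\|\le C$.

For $i\ne j$,
$$\|\Delta u_{t,i}\|_2\le R\|\Delta X_{t,i}\|_2+\frac RN\sum_h\|\Delta X_{t,h}\|_2.\tag{22}$$
So (3) applies to $\Delta X_i$ with
$$\rho_t=\frac{2R}N\sum_h\|\Delta X_{t,h}\|_2+\mathbf 1_{\{i\in B\}}\frac{R^3}n\sum_{h\in A}\|\Delta X_{t,h}\|_2.$$

Let $d_t=\max_{i\ne j}\|\Delta X_{t,i}\|_2$. Then $\rho_t\le Cd_t+CR^3/n$, and Gronwall's lemma gives $d_t\le CR^3/n$. The players in $B\cup\{j\}$ thus contribute at most $C$ to $\sum_h\|\Delta X_h\|$.

Let $e_t=\max_{i\notin B\cup\{j\}}\|\Delta X_{t,i}\|_2$. For $i\notin B\cup\{j\}$ we now have $\rho_t\le Ce_t+CR/N$, so $e_t\le CR/N$. Hence $\sum_h\|\Delta X_h\|\le C$.

Finally, if $i\in B$ and $j\notin A$, these bounds give $\rho_t\le CR/N$, and so $\|\Delta X_i\|\le CR/N$. The estimates for the controls follow from (22). □

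**Proof of Lemma 3.2.** (a) For fixed $x$, Lemma 3.1 shows that resampling one Brownian motion changes $\chi_t(x,\mathbf X_t)$ by at most $C/N$ in $L^2$. By (4), its variance is at most $C/N$, uniformly in $x$.

The process $\mathbf X^{(j)}$ has the law of $\mathbf X$ and is independent of $Z$. Conditioning on $Z_t$ gives
$$\|\chi_t(Z_t,\mathbf X_t^{(j)})-\hat\chi_t(Z_t)\|_2\le CN^{-1/2}\le CR^5.$$
Two applications of Lemma 3.1 give $\sum_h\|X'_h-X_h^{(j)}\|\le C$. Therefore
$$\|u'_{t,j}-\hat\chi_t(Z_t)\|_2\le R\|X'_{t,j}-Z_t\|_2+CR^5.$$
The drift $b_j$ is zero for $j\notin B$ and has $L^2$ norm $O(R^3)$ for $j\in B$. Now apply (3).

(b) Standard moment estimates give $\sup_t\mathbb EZ_t^4\le C$. Since $|\hat\chi_t(x)-\theta_t|\le R|x|$, the variable $Z_t$ is within $CR$ in $L^2$ of $\Theta_t+\int_0^t\theta_\tau\,dW^j_\tau$. Hence
$$\mathbb EZ_t=\Theta_t+O(R),\qquad\operatorname{Var}Z_t=\int_0^t\theta_\tau^2\,d\tau+O(R).$$
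The Taylor bound $|\hat\chi_t(x)-\theta_t-k_tx|\le R^2x^2/2$ then gives
$$\mathbb EZ_T=\Theta_T+\int_0^Tk_t\Theta_t\,dt+O(R^2),\qquad\operatorname{Cov}\big(Z_t,\hat\chi_t(Z_t)\big)=k_t\int_0^t\theta_\tau^2\,d\tau+O(R^2).$$
Since $\frac d{dt}\mathbb EZ_t=\mathbb E\hat\chi_t(Z_t)$ almost everywhere,
$$J(\chi)=\tfrac12(\mathbb EZ_T)^2+\int_0^T\operatorname{Cov}\big(Z_t,\hat\chi_t(Z_t)\big)dt.$$
This proves (8). □

### 7.2 Proofs of Theorems 4.2–4.4

**Proof of Theorem 4.2.** As in [1], the underlying game is a collective version of matching pennies. Here it is played between the two halves of the time interval, and a common cost removes the balanced profiles.

Let player $i$ choose $(\theta_i,\vartheta_i)$. The mean $\mathbb E\bar X_t$ equals $\bar\theta/2$ at $t=\frac12$, and afterwards has derivative $\bar\vartheta+r\,\mathbb E\bar X_t$. Thus $\int_{1/2}^1\mathbb E\bar X_t\,dt=a_1\bar\theta+a_2\bar\vartheta$, where
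$$a_1=\frac12\int_0^{1/2}e^{rt}dt\in\Big[\frac14,\frac12\Big],\qquad a_2=\int_0^{1/2}\!\!\int_0^te^{r\tau}d\tau\,dt\in[0,a_1].$$
Put $\nu=Lr+\mu$, $\gamma=\nu a_1/2\ge\nu/8$, $\Gamma(v)=\sqrt{1+v^2}$ and $z_h=u_h-rH_t\bar x$. Define
$$f_0=-\frac L2\sum_hz_h^2-\frac\gamma2\,\Gamma\Big(\sum_hz_h\Big)-H_t\Big[\frac\nu2\,\bar x\sum_hz_h+\Big(\frac{Lr^2}2+\mu r\Big)\bar x^2\Big].$$

Along the dynamics, $z_h=\theta_h$ for $t<\frac12$ and $z_h=\vartheta_h$ afterwards. Hence
$$V_i=-\frac\gamma4\big[\Gamma(N\bar\theta)+\Gamma(N\bar\vartheta)\big]+U_i,\tag{23}$$
where
$$U_i=\nu(a_1\bar\theta+a_2\bar\vartheta)\Big(\vartheta_i-\frac N2\bar\vartheta\Big)-\frac L4\sum_{h\ne i}(\theta_h^2+\vartheta_h^2).$$
The last assertion of the theorem follows from these formulas and $|\Gamma'|,|\Gamma''|\le1$.

Differentiation gives $\partial_{\theta_i}U_i=-\gamma\bar\vartheta+\nu a_1\vartheta_i/N$ and $\partial_{\vartheta_i}U_i=\gamma\bar\theta+\nu a_2\vartheta_i/N$. Since $N\ge200$,
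$$|\partial_{\theta_i}U_i+\gamma\bar\vartheta|\le\frac\gamma{100},\qquad|\partial_{\vartheta_i}U_i-\gamma\bar\theta|\le\frac\gamma{100}.\tag{24}$$
From now on we use only (23) and (24). They keep their form under the change of variables $(\theta,\vartheta)\mapsto(\vartheta,-\theta)$. We may therefore assume $\bar\theta\ge0$ and $\bar\vartheta\ge0$.

*Case 1: at least $N/10$ players have $\theta_i\le\frac34$.* Let one of them raise $\theta_i$ to $1$, a move of size $d\ge\frac14$. By convexity,
$$\Gamma(N\bar\theta+d)-\Gamma(N\bar\theta)\ge\Gamma(d)-1\ge(\sqrt{17}-4)\,d\ge0.12\,d.$$
Her cost falls by at least $(0.03-0.01)\gamma d\ge\gamma/200$.

*Case 2: fewer than $N/10$ players have $\theta_i\le\frac34$.* Then $\bar\theta\ge\frac9{10}\cdot\frac34-\frac1{10}>\frac12$. So, whatever value player $i$ gives to $\vartheta_i$,
$$\partial_{\vartheta_i}V_i\ge\Big(\frac12-\frac14-\frac1{100}\Big)\gamma\ge\frac\gamma5.$$
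At least $N/10$ players have $\vartheta_i\ge-\frac34$, since otherwise $\bar\vartheta<0$. Each of them gains at least $\gamma/20$ by moving to $\vartheta_i=-1$.

In both cases the gain is at least $\gamma/200\ge\nu/1600$. □

**Proof of Theorem 4.3.** Here $C$ depends only on $T$ and $M$. Let $w_i=(X_i,u_i)$. Let $w_i^0$ be the corresponding pair when the argument $\mathbf X_t$ in (1) is replaced by $0$. It depends on the profile only through $\phi_i$. We claim that
$$\|w_i\|\le C,\qquad\|w_i-w_i^0\|\le C\lambda,\qquad\|\Delta w_h\|\le\frac{C\lambda}N\ \text{ when a player }i\ne h\text{ deviates}.\tag{25}$$
The first bound follows from Gronwall's lemma for $\max_h\|X_{t,h}\|_2^2$. The second follows from (3) with $\rho_t=\frac{4\lambda}N\sum_h\|X_{t,h}\|_2$. For the third, use (3) with $\rho_t=C\lambda/N+4\lambda\max_{h\ne i}\|\Delta X_{t,h}\|_2$, and then Gronwall's lemma. In each case, the Lipschitz bounds on the policies pass the estimate from states to controls.

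Write $f_i-f_1=c_i(t,w_i)+e_i(t,w)$, where $c_i$ is obtained from $f_i-f_1$ by setting $w_h=0$ for all $h\ne i$. By (A3),
$$|\partial_{w_i}c_i|\le CL(1+|w_i|),\qquad|\partial_{w_i}e_i|\le C\tilde LN^{-2\beta}\sum_l|w_l|,$$
$$|\partial_{w_h}e_i|\le CL(1+|w_h|)+C\tilde LN^{-2\beta}\sum_l|w_l|\qquad(h\ne i).$$
By (25) and the Cauchy–Schwarz inequality, replacing $w_i$ by $w_i^0$ changes $\mathbb E\int_0^Tc_i\,dt$ by at most $CL\lambda$. Likewise, a deviation of player $i$ changes $\mathbb E\int_0^Te_i\,dt$ by at most
$$C\tilde LN^{1-2\beta}+N\cdot\frac{C\lambda}N\big(L+\tilde LN^{1-2\beta}\big)\le C\big(L\lambda+\tilde LN^{1-2\beta}\big).$$

Split $g_i-g_1=\tilde c_i(x_i)+\tilde e_i(x)$ in the same way. The same estimates hold. Therefore
$$\Phi(\phi)=V_1(\phi)+\sum_i\mathbb E\Big[\int_0^Tc_i(t,w^0_{t,i})\,dt+\tilde c_i(X^0_{T,i})\Big]$$
is an $\alpha$-potential with $\alpha$ as in (13).

For the lower bound in (14), use Theorem 4.2 with $r=\lambda$ and $\mu=\tilde LN^{1-2\beta}$. Then $\mathcal A_i\subset\Pi(1,\lambda)$ and
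$$f_i-f_j=\frac L2(u_i^2-u_j^2)+\mu H_t\bar x(u_i-u_j).$$
This satisfies (A3), because $\mu/N=\tilde LN^{-2\beta}\le L$. The middle inequality in (14) is (2). □

**Proof of Theorem 4.4.** The inequality "$\le$" follows from (2), since a common cost does not change $\alpha^*$. For the converse, we may assume $\alpha^*>0$. Fix $0\le\alpha<\alpha^*$ and identify profiles with points $\theta\in[-1,1]^N$. The $V_i$ are continuous by the $L^2$ stability of (1).

A *path* is a sequence $\theta^0,\dots,\theta^m$, with players $i_0,\dots,i_{m-1}$, such that $\theta^l$ and $\theta^{l+1}$ agree outside coordinate $i_l$. Its gains are $v_l=V_{i_l}(\theta^l)-V_{i_l}(\theta^{l+1})$.

We first show that some closed path has mean gain $\bar v>\alpha$. This is the classical shortest-path argument for cycle means (cf. [8]). Suppose there is no such path. Let $\Phi(\theta)$ be the infimum of $\sum_l(\alpha-v_l)$ over paths from $0$ to $\theta$. It is finite, because appending a fixed return path gives a nonnegative sum. If player $i$ moves from $\theta$ to $\theta'$, appending this step gives
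$$\Phi(\theta')-\Phi(\theta)\le\alpha+V_i(\theta')-V_i(\theta).$$
Exchanging $\theta$ and $\theta'$ shows that $\Phi$ is an $\alpha$-potential, a contradiction.

Take such a closed path, indexed cyclically. Choose numbers $p_l$ with $p_l-p_{l+1}=\bar v-v_l$. Put $K=\bar v+2\max_i\sup|V_i|$ and, for $\rho>0$,
$$\Psi(\theta)=\min_l\Big[p_l+K\sum_i\min\Big(1,\frac{|\theta_i-\theta_i^l|}\rho\Big)\Big].$$
Consider the costs $V_i+\Psi$. Fix $\theta$ and an index $l$ attaining the minimum.

- If $|\theta_i-\theta_i^l|\ge\rho$ for some $i$, player $i$ moves to $\theta_i^l$. This lowers $\Psi$ by at least $K$, so she gains at least $\bar v$.
- Otherwise, player $i_l$ moves to $\theta_{i_l}^{l+1}$. This lowers $\Psi$ by at least $p_l-p_{l+1}$. The old and new profiles are within $\rho$ of $\theta^l$ and $\theta^{l+1}$ in each coordinate. She therefore gains at least $\bar v-o(1)$ as $\rho\to0$, uniformly in $\theta$.

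For small $\rho$, the Nash gap thus exceeds $\alpha$. This remains true when $\Psi$ is replaced by some $\tilde\Psi\in C_c^\infty(\mathbb R^N)$ that is uniformly close to it on the cube. Finally,
$$f_0(t,x,u)=\frac1T\,\tilde\Psi\big((u_i-\pi_{t,i}(x_i,x))_{i\in I_N}\big)$$
satisfies (A2) and adds exactly $\tilde\Psi(\theta)$ to every cost. Letting $\alpha\uparrow\alpha^*$ completes the proof. □
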